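\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assump}{Assumption}
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\trial}{\mathrm{trial}}
\newcommand{\acc}{\mathrm{accel}}

\begin{document}

\title{Deterministic quadratic convergence of accelerated\\
sequential residual methods with linear storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Birgin and Mart\'{\i}nez proved that accelerated sequential residual methods for $F(x)=0$ have a stationary limit point if an angle condition, enforced by randomization, holds along a subsequence of vanishing steps. We show that the hypothesis on the steps is unnecessary. We then construct a deterministic acceleration with which, for arbitrary search directions, any limit point with nonsingular Jacobian is a solution and the whole sequence converges to it $Q$-quadratically. In dimension $n$, the accelerated direction costs $O(n)$ residual evaluations, $O(n^2)$ operations, and $O(n)$ storage. The global iteration bound has the order known for methods with exact Jacobians. The main tool is a derandomization of Wiedemann's linear solver that keeps linear storage and tolerates sufficiently small errors in the products. The results concern exact arithmetic.
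\end{abstract}

\section{Introduction} \label{intro}

Many applications lead to nonlinear systems $F(x)=0$ in which only the residual can be evaluated and the number $n$ of unknowns is too large for an $n\times n$ matrix to be stored. Sequential residual methods such as DF-SANE~\cite{lmr} are designed for this situation. They keep a few vectors and perform $O(n)$ operations per evaluation of $F$.

Birgin and Mart\'{\i}nez~\cite{bm} extended DF-SANE by admitting other directions and an acceleration step. Their main result \cite[Thm.~3.1]{bm} gives a limit point at which the gradient of $\|F\|^2$ vanishes. Unless the residuals are already known to approach zero, it requires a subsequence along which the step sizes vanish and the directions stay away from orthogonality to that gradient. Residual directions need not satisfy this angle condition, so random directions are recommended. For nonsingular Jacobians, convergence to a solution follows, without a rate \cite[Thm.~3.2]{bm}. The superlinear results \cite[Thms.~3.3 and~4.1]{bm} rest on further hypotheses on the generated sequence.

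Other approaches restrict the problem or give up either speed or memory. Grapiglia and Chorobura~\cite{gc} studied the complexity of methods of DF-SANE type and obtained $O(|\log\varepsilon|)$ evaluations for strongly monotone $F$. Random direct search~\cite{grvz} needs no monotonicity, but its guarantees are those of a gradient method. Broyden and multipoint secant methods converge globally and superlinearly~\cite{lf,bk} with order $n^2$ storage. Newton--GMRES~\cite{bs} needs the same storage in the worst case. Conjugate gradients on the normal equations need only linear storage. However, a transposed product costs $n$ evaluations, so a Newton step may cost order $n^2$ evaluations.

The closest methods are the transpose-free short recurrences~\cite{svg,hht}, the topological $\varepsilon$-algorithm, and Wiedemann's algorithm~\cite{wie}. They observe a Krylov sequence through auxiliary vectors and may fail if these are badly chosen. Quadratic convergence of the topological $\varepsilon$-algorithm is known under a nondegeneracy hypothesis~\cite{lef}. Wiedemann's solver uses $O(n)$ products and linear storage when the auxiliary vector is random, whereas his deterministic variant stores the whole Krylov sequence. The recent linear-space solver of~\cite{lny} is also randomized.

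This work strengthens the convergence theorem of~\cite{bm} in three ways.
\begin{enumerate}
\item For every method in the class of~\cite{bm}, the gradient tends to zero along \emph{every} subsequence on which the angle condition holds. Nothing is assumed about the steps (Corollary~\ref{corangle}).
\item With a new deterministic acceleration and a locally Lipschitz Jacobian, no angle condition is needed at nonsingular limit points. Such a point is a solution and the sequence converges to it $Q$-quadratically (Theorem~\ref{main}). The accelerated direction takes at most $105n$ evaluations, $O(n^2)$ operations, and $O(n)$ storage.
\item If the Jacobian is $L$-Lipschitz and its inverse is bounded by $\mu$, a residual norm below $\varepsilon$ is reached after
\[
O\bigl((n+\log K)\,(L\mu^2\Delta+\log\log(K/\varepsilon))\bigr)
\]
evaluations (Theorem~\ref{complexity}). Here $\Delta$ is essentially the initial residual norm and $K$ bounds the constants of the problem. The method needs none of them.
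\end{enumerate}
To our knowledge, no deterministic method with linear storage was known to produce a quadratically convergent step for general nonsingular Jacobians with $O(n)$ evaluations and $O(n^2)$ operations. The order $n$ cannot be lowered, even with randomization and unlimited memory~\cite{dem}. As in the analysis of~\cite{bm}, arithmetic is exact and storage is counted in real numbers. This matters here, because our difference increments are extremely small (Section~\ref{increments}).

Section~\ref{algorithm} recalls the class of methods and Section~\ref{global} proves the first result. Section~\ref{acceleration} presents the linear solver, and Section~\ref{implementation} turns it into an acceleration step. The second and third results are proved in Section~\ref{rate}. Section~\ref{conclusions} contains final remarks.

\medskip\noindent
\textbf{Notation.} Norms are Euclidean, $J$ is the Jacobian of $F:\R^n\to\R^n$, $f=\frac12\|F\|^2$, and $g=\nabla f=J^TF$. The $i$th coordinate of $u$ is $(u)_i$, with the convention $(u)_{n+1}=0$. The semidefinite order is $\preceq$. For a polynomial $P=\sum_j P_{[j]}z^j$ and $\rho>0$, we use the submultiplicative norm $|P|_\rho=\sum_j|P_{[j]}|\rho^j$.

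\section{Sequential residual methods} \label{algorithm}

The following scheme is Algorithm~2.1 of~\cite{bm}. DF-SANE corresponds to $v^k=F(x^k)$, a spectral choice of $\sigma_k$, and $x^{k+1}=x^{k+1}_{\trial}$.

\medskip\noindent
\textbf{Algorithm 2.1.} The data are $x^0\in\R^n$, $\gamma\in(0,1)$, $0<\sigma_{\min}<\sigma_{\max}$, $0<\tau_{\min}<\tau_{\max}<1$, an integer $M\ge1$, and numbers $\eta_k>0$ with $\eta=\sum_k\eta_k<\infty$. For $k=0,1,\dots$:
\begin{description}
\item[Step 1.] Stop if $F(x^k)=0$.
\item[Step 2.] Take any $\sigma_k$ and $v^k$ with $|\sigma_k|\in[\sigma_{\min},\sigma_{\max}]$ and $\|v^k\|=\|F(x^k)\|$. Let $\bar f_k$ be the maximum of $f(x^j)$ over $\max\{0,k-M+1\}\le j\le k$. Starting from $\alpha_+=\alpha_-=1$, test
\begin{equation}\label{armijo}
f(x^k+\alpha d)\le\bar f_k+\eta_k-\gamma\alpha^2f(x^k)
\end{equation}
for $(\alpha,d)=(\alpha_+,-\sigma_kv^k)$ and then for $(\alpha_-,\sigma_kv^k)$. While both tests fail, multiply each of $\alpha_\pm$ by a factor in $[\tau_{\min},\tau_{\max}]$ and repeat. Call the accepted pair $(\alpha_k,d^k)$ and put $x^{k+1}_{\trial}=x^k+\alpha_kd^k$.
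\item[Step 3.] Take $x^{k+1}$ with $f(x^{k+1})\le f(x^{k+1}_{\trial})$.
\end{description}

For continuous $F$, Step~2 ends because $\eta_k>0$. By~(\ref{armijo}),
\begin{equation}\label{quasi}
\bar f_{k+1}\le\bar f_k+\eta_k,
\end{equation}
so all the iterates belong to $\Omega=\{x \mid f(x)\le f(x^0)+\eta\}$.

\section{Global convergence} \label{global}

In this section Step~3 is arbitrary. We keep the standing hypotheses of \cite[Thm.~3.1]{bm} and leave aside the trivial case of finite termination.

\begin{assump}\label{standing}
$F$ is continuously differentiable, $\Omega$ is bounded, and Algorithm~2.1 generates an infinite sequence.
\end{assump}

We first show that the function values converge. The backward induction in the proof is due to Grippo, Lampariello, and Lucidi~\cite{gll}.

\begin{lem}\label{values}
Under Assumption~\ref{standing}, $f(x^k)$ converges and $\alpha_k^2f(x^k)\to0$.
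\end{lem}

\begin{pro}
By~(\ref{quasi}), $\bar f_k$ has a limit $f_*$. By~(\ref{armijo}),
\begin{equation}\label{gap}
\gamma\alpha_i^2f(x^i)\le\bar f_i+\eta_i-f(x^{i+1})\quad\mbox{for all } i.
\end{equation}
Let $l(k)$ be an index that attains the maximum defining $\bar f_k$. We claim that $f(x^{l(k)-j})\to f_*$ for each fixed $j\ge0$. This is clear for $j=0$. Assume it for $j$ and write $i=l(k)-j-1$. By~(\ref{gap}), $\alpha_id^i\to0$ as $k\to\infty$. Since $f$ is uniformly continuous on bounded sets,
\[
f(x^{i+1})\le f(x^i+\alpha_id^i)=f(x^i)+o(1)\le\bar f_i+o(1).
\]
Hence $f(x^i)\to f_*$, which is the claim for $j+1$. Every $k$ equals $l(k+M)-j$ for some $j\in\{1,\dots,M\}$. Therefore $f(x^k)\to f_*$, and (\ref{gap}) gives the second assertion.
\end{pro}

It follows that the directional derivatives vanish along the whole sequence.

\begin{teo}\label{whole}
Under Assumption~\ref{standing}, $\lim_{k\to\infty}\langle g(x^k),v^k\rangle/\|v^k\|=0$.
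\end{teo}

\begin{pro}
If $f(x^k)\to0$, then $g(x^k)\to0$. Otherwise $\alpha_k\to0$ by Lemma~\ref{values}. If iteration $k$ makes $j_k$ reductions, then $\alpha_k\ge\tau_{\min}^{j_k}$, so $j_k\to\infty$. The last rejected values $\alpha_\pm$ are at most $\tau_{\max}^{j_k-1}$, and they satisfy
\[
f(x^k\mp\alpha_\pm\sigma_kv^k)-f(x^k)>-\gamma\alpha_\pm^2f(x^k).
\]
Divide by $\alpha_\pm|\sigma_k|\|v^k\|$. The Mean Value Theorem and the uniform continuity of $g$ on bounded sets give $\mp\,\mathrm{sign}(\sigma_k)\langle g(x^k),v^k\rangle/\|v^k\|\ge-o(1)$ for both signs.
\end{pro}

\begin{coro}\label{corangle}
Let Assumption~\ref{standing} hold.
\begin{enumerate}
\item[(a)] If $\cK$ is infinite and $|\langle g(x^k),v^k\rangle|\ge c\|g(x^k)\|\|v^k\|$ for some $c>0$ and all $k\in\cK$, then $\lim_{k\in\cK}g(x^k)=0$.
\item[(b)] Let $\tilde g^k$ be the forward-difference gradient of $f$ at $x^k$, with increments that tend to zero. If $v^k$ is a positive multiple of $\tilde g^k$ whenever $\tilde g^k\ne0$, then $\lim_{k\to\infty}g(x^k)=0$.
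\end{enumerate}
\end{coro}

\begin{pro}
Part (a) is immediate. In (b), $\tilde g^k-g(x^k)\to0$ by uniform continuity, and $\|g(x^k)\|\le|\langle g(x^k),v^k\rangle|/\|v^k\|+2\|\tilde g^k-g(x^k)\|$.
\end{pro}

\section{Acceleration} \label{acceleration}

The acceleration rests on a solver for $Ay=b$ that sees $A\in\R^{n\times n}$ only through a map $\cA:\R^n\to\R^n$ with $\cA(u)\approx Au$. As in~\cite{wie}, we seek a polynomial $Q$ with $Q(A)b\approx0$ and obtain $y$ from its coefficients. As in Wiedemann's deterministic variant, $Q$ is a product of factors that annihilate the coordinates of the Krylov sequence one after another.

The difficulty is that, if the Krylov vectors are not stored, confirming that a single coordinate has been annihilated may take $n$ products. We do not confirm it. We go on to the next coordinate and watch the earlier ones in the vectors that are computed anyway. If one of them reappears, we return to it with a budget equal to the time elapsed since we began working on it. A coordinate can remain hidden for a long time only if it obeys no short recurrence. In that case its eventual annihilation removes proportionally many dimensions from the Krylov space, and this pays for the time lost. The lemmas below make this idea precise for inexact products.

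A coordinate is deemed to reappear when it exceeds a threshold. Put $\ell=2\lceil\log_2n\rceil+8$ and select one of the following:
\[
\mbox{Option I: }\ \Gamma=2,\ \ E(i,m)=2^{(n-i)\ell+m};\qquad
\mbox{Option II: }\ \Gamma=\ell,\ \ E(i,m)=m.
\]
Option~I yields the bounds stated in the Introduction. Option~II loses a logarithmic factor and tolerates far larger errors. Define
\begin{equation}\label{const}
N=(8\Gamma+5)n,\qquad\omega=\frac1{32N},\qquad\beta=\omega^{2nN+3}.
\end{equation}
In both cases $N\le2^{\ell-1}$. Given an accuracy parameter $\lambda\in(0,\beta]$, define
\begin{equation}\label{thresholds}
\theta=\lambda^{4N+2},\qquad\zeta(i,m)=\theta^{E(i,m)},\qquad\delta=\zeta(1,\ell)/4.
\end{equation}

\noindent
\textbf{Algorithm 4.1.} Let $\cA$, $b$, and $\lambda$ be given. Set $\tilde r\leftarrow b$, $Q\leftarrow1$, $T\leftarrow0$, and $i\leftarrow1$.
\begin{description}
\item[Step 1.] Set $c_i\leftarrow T$ and $m_i\leftarrow0$.
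\item[Step 2.] Set $D\leftarrow1+T-c_i$ and then $T\leftarrow T+D$. If $T>N$, return $y=0$. Otherwise set $m_i\leftarrow m_i+1$.
\item[Step 3.] With $u_0=\tilde r$ and $u_{j+1}=\cA(u_j)$, record $h_j=(u_j)_i$ for $0\le j<2D$. Record also the smallest $i'<i$, if any, such that $|(u_j)_{i'}|>\zeta(i',m_{i'})$ for some $j<2D$. If $i=n+1$ and there is no such $i'$, go to Step~6.
\item[Step 4.] Find a polynomial $q$ of degree at most $D$ with $|q|_1=1$ and
\begin{equation}\label{hankel}
\sum_{l=0}^Dq_{[l]}h_{j+l}=0,\qquad j=0,\dots,D-1.
\end{equation}
Set $\tilde r\leftarrow\sum_{l=0}^Dq_{[l]}u_{D+l}$ and $Q\leftarrow z^DqQ$.
\item[Step 5.] If $i'$ exists, set $i\leftarrow i'$ and go to Step~2. Otherwise set $i\leftarrow i+1$ and go to Step~1.
\item[Step 6.] Let $e$ maximize $|Q_{[j]}|\lambda^j$ over $j$. With $u_0=b$ and $u_{j+1}=\cA(u_j)$, return
\[
y=-\sum_{j>e}\frac{Q_{[j]}}{Q_{[e]}}\,u_{j-e-1}.
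\]
\end{description}

System~(\ref{hankel}) is homogeneous and has more unknowns than equations. So the algorithm never breaks down, and it ends for every map $\cA$. The rest of this section is under the following assumption.

\begin{assump}\label{oracle}
$\|b\|=1$, $\|A\|\le\beta$, and $\|\cA(u)-Au\|\le\delta$ whenever $\|u\|\le1$.
\end{assump}

Each visit to Step~2 begins a \emph{round}. Number the rounds $1,\dots,R$. Round $t$ has \emph{pivot} $i_t$ and \emph{length} $D_t$, and we write $T_t=D_1+\dots+D_t$, with $T_0=0$. The rounds $t<R$ are complete and $T_{R-1}\le N$. For these rounds let $q_t$ be the polynomial found at Step~4, and define
\[
P_t=z^{D_t}q_t,\qquad r_1=b,\qquad w_t=q_t(A)r_t,\qquad r_{t+1}=A^{D_t}w_t=P_t(A)r_t.
\]
Our goal is to prove that $T_R\le N$, so that the algorithm ends at Step~6. The first lemma says that errors do not accumulate.

\begin{lem}\label{errors}
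The counters $m_i$ never exceed $\ell$, so all thresholds in use lie in $[4\delta,\theta]$. The vectors computed in round $t$ satisfy $\|u_j\|\le1$ and $\|u_j-A^jr_t\|\le2\delta$. The same holds at Step~6 with $b$ in place of $r_t$.
\end{lem}

\begin{pro}
After a round with pivot $i$ and length $D$ we have $T-c_i=2D-1$. Hence, until $m_i$ is reset, the lengths of the rounds with pivot $i$ at least double. This gives $2^{m_i-1}\le N\le2^{\ell-1}$.

If $\|u\|\le1$ and $\|u-r\|\le2\delta$, then $\|\cA(u)\|\le\beta+\delta\le1$ and $\|\cA(u)-Ar\|\le\delta+2\beta\delta\le2\delta$. The linear combination at Step~4 preserves both bounds because $|q|_1=1$.
\end{pro}

We say that a sequence $(a_j)_{j\ge0}$ is \emph{peaked at} $e$ if $|a_j|\le\omega^{|j-e|}|a_e|$ for all $j$. In that case $\sum_{j\ne e}|a_j|\le3\omega|a_e|$. The next lemma provides a single scaling under which all the relevant sequences are peaked. This scaling is used only in the analysis.

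\begin{lem}\label{scaling}
There is $\rho\in[\beta/\omega,\omega]$ such that, with $B=A/\rho$, the following holds for all $t<R$. The coefficients of $q_t(\rho z)$ form a peaked sequence, and $((B^jw_t)_{i_t})_{j\ge0}$ is peaked at an index $p_t<n$.
\end{lem}

\begin{pro}
Consider $\rho=\omega^k$ for $k=0,\dots,2nN+2$. Then $\|B\|\le\omega$, so the moduli of the nonleading coefficients of the characteristic polynomial of $B$ add up to at most $(1+\omega)^n-1\le1$. By the Cayley--Hamilton Theorem, $|(B^jw_t)_{i_t}|$ attains its maximum at some $j<n$.

For each of the sequences in the statement, let $e(k)$ be the first index of maximal modulus. Increasing $k$ by one multiplies the $j$th term by $\omega^j$ for sequences of the first kind, and by $\omega^{-j}$ for those of the second. Thus $e(k)$ is monotone in $k$, and it changes at most $D_t$ times or $n-1$ times, respectively. The total number of changes is at most $N+N(n-1)=nN$. Therefore some $k\in\{1,\dots,2nN+1\}$ has $e(k-1)=e(k)=e(k+1)$ for all the sequences. For this $k$, each sequence $(a_j)$ satisfies $|a_j|\omega^{\pm j}\le|a_e|\omega^{\pm e}$ with $e=e(k)$. This means that it is peaked at $e$.
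\end{pro}

Fix this $\rho$ and put $\psi_t=\max_j|(B^jw_t)_{i_t}|$. Let the coefficients of $P_t(\rho z)$ be peaked at $e_t$. Call the term of degree $e_t$ of $P_t$ \emph{dominant}, and let $\pi_t$ be its $|\cdot|_\rho$-norm. Since $|P_t|_1=1$,
\begin{equation}\label{pi}
D_t\le e_t\le2D_t,\qquad\frac{\rho^{2D_t}}{1+3\omega}\le\pi_t\le\rho^{e_t}.
\end{equation}
Let $\Pi$ be the product of a monomial and at most $N$ of the $P_t$, and let $\Pi^\sharp$ be obtained by replacing each $P_t$ by its dominant term. Expanding the product and using $(1+3\omega)^N\le3/2$, we get
\begin{equation}\label{dominant}
|\Pi-\Pi^\sharp|_\rho\le\tfrac12|\Pi^\sharp|_\rho.
\end{equation}

We now examine a period during which a coordinate stays hidden. If the period is longer than the peak index, the coordinate is small and cannot reappear.

\begin{lem}\label{hidden}
Let $a<a'\le R$ and $i=i_a$, and assume that $i_t>i$ for $a<t\le a'$. Let $c_i$ and $\zeta=\zeta(i,m_i)$ have the values left by round $a$, and put $d=D_a+\dots+D_{a'-1}$. Then:
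\begin{enumerate}
\item[(a)] $T_{a'}-c_i\le2d$;
\item[(b)] $|(A^jr_{a'})_i|\le\psi_a$ for all $j\ge0$;
\item[(c)] if $p_a<d$, then $\psi_a\le6\zeta\rho^{-2N}$ and $|(A^jr_{a'})_i|\le\zeta/2$ for all $j\ge0$.
\end{enumerate}
\end{lem}

\begin{pro}
The pivot rises only by unit steps that pass through Step~1. So Step~1 was executed for $i_{a'}$ after round $a$, and $D_{a'}\le1+(d-D_a)$. Since $T_a-c_i=2D_a-1$, (a) follows.

In the rest of this proof, redefine $P_a$ as $z^{D_a}$, with $e_a=D_a$ and $\pi_a=\rho^{D_a}$. Relations (\ref{pi}) and (\ref{dominant}) remain true, and $r_t=(P_a\cdots P_{t-1})(A)w_a$ for $t>a$. For every polynomial $P$,
\begin{equation}\label{pairing}
|(P(A)w_a)_i|=\Bigl|\sum_lP_{[l]}\rho^l(B^lw_a)_i\Bigr|\le|P|_\rho\psi_a,
\end{equation}
with equality if $P$ is a monomial of degree $p_a$. Since $|P_t|_\rho\le1$, this proves (b).

By (\ref{hankel}) and Lemma~\ref{errors}, $|(A^jw_a)_i|\le2\delta\le2\zeta$ for $j<D_a$. If $a<t<a'$, coordinate $i$ did not exceed its threshold in round $t$, because $i_{t+1}>i$. Hence $|(A^jr_t)_i|\le\zeta+2\delta\le2\zeta$ for $j<2D_t$.

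Suppose that $p_a<d$. As $d\le e_a+\dots+e_{a'-1}$, we can write $p_a=e_a+\dots+e_{t-1}+j$ with $a\le t<a'$ and $0\le j<e_t$. Let $\Pi=z^jP_a\cdots P_{t-1}$. By the preceding paragraph, $|(\Pi(A)w_a)_i|\le2\zeta$. The monomial $\Pi^\sharp$ has degree $p_a$ and norm $\pi=\rho^j\pi_a\cdots\pi_{t-1}$. By (\ref{dominant}) and (\ref{pairing}), $|(\Pi(A)w_a)_i|\ge\pi\psi_a/2$. Therefore
\[
\pi\psi_a\le4\zeta.
\]
By (\ref{pi}), $\pi\ge\frac23\rho^{2N}$, which gives the bound on $\psi_a$. Moreover, $\pi_t\le\rho^{e_t}\le\rho^{j+1}$, so
\[
|P_a\cdots P_{a'-1}|_\rho\le|P_a\cdots P_t|_\rho\le\tfrac32\pi_a\cdots\pi_t\le\tfrac32\rho\pi.
\]
By (\ref{pairing}), $|(A^lr_{a'})_i|\le\frac32\rho\pi\psi_a\le6\rho\zeta\le\zeta/2$ for all $l\ge0$.
\end{pro}

The following lemma is the central one. It charges the lengths of the rounds to the decrease of an approximate dimension of the Krylov space.

\begin{lem}\label{count}
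$T_R\le N$.
\end{lem}

\begin{pro}
\emph{Division into stages.} Put $t_0=0$. For $1\le i\le i_R$, let $t_i$ be the last round whose pivot is at most $i$. Stage $i$ consists of the rounds $t_{i-1}+1,\dots,t_i$. Its pivots are at least $i$. Since pivots rise by unit steps, the first and the last equal $i$, and $c_i=T_{t_{i-1}}$ from the beginning of the stage on. The total length of the stage is therefore $2D_{t_i}-1$. Let $\bar m_i$ be the number of its rounds with pivot $i$.

If $\bar m_i=1$, the stage has length $1$ and we put $d_i=0$. Otherwise let $a_i$ be its last round with pivot $i$ before $t_i$. Round $t_i-1$ has pivot greater than $i$, and in that round coordinate $i$ exceeded $\zeta_i^-=\zeta(i,\bar m_i-1)$. By Lemma~\ref{errors}, $|(A^jr_{t_i-1})_i|>\zeta_i^-/2$ for some $j$. Apply Lemma~\ref{hidden} with $a=a_i$ and $a'=t_i-1$, and call $d_i$ the corresponding $d$. We obtain $D_{t_i}\le2d_i+1$ and
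\begin{equation}\label{before}
d_i\le p_{a_i}<n,\qquad\psi_{a_i}\ge\zeta_i^-/2.
\end{equation}
In both cases stage $i$ has length at most $4d_i+1\le4n$.

Let $i_*$ be the least $i$ with $T_R-T_{t_{i-1}}\le4n$. It exists because $i_R$ has this property. Then
\begin{equation}\label{total}
T_R\le4n+\sum_{i<i_*}(4d_i+1)\le5n+4\sum_{i<i_*}d_i.
\end{equation}
For $i<i_*$, apply Lemma~\ref{hidden} again, now with $a=t_i$ and $a'=R$. Part (a) gives $2d>4n$, so $p_{t_i}<d$. By part (c),
\begin{equation}\label{after}
\psi_{t_i}\le6\zeta_i^+\rho^{-2N},\qquad\mbox{where }\zeta_i^+=\zeta(i,\bar m_i).
\end{equation}
It remains to prove that $\sum_{i<i_*}d_i\le2\Gamma n$.

\smallskip
\emph{The approximate dimension.} Let $W(r)=\frac12\sum_{j\ge0}(B^jr)(B^jr)^T$. Then $W(b)\preceq I$. The triangle inequality in $\ell_2$, applied to the shifts of $(x^TB^jr)_{j\ge0}$ for each $x$, gives
\begin{equation}\label{gram}
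W(P(A)r)\preceq|P|_\rho^2\,W(r).
\end{equation}
So the matrices $W_i=W(r_{t_i+1})$, $0\le i<i_*$, satisfy $I\succeq W_0\succeq W_1\succeq\cdots$. For $0\preceq W\preceq I$ and $\nu>0$, define
\[
\Phi(W,\nu)=\frac{\log\det(I+\nu^{-2}W)}{\log(1+\nu^{-2})}\in[0,n].
\]
This function is nondecreasing in $W$. It is also nonincreasing in $\nu$. Indeed, with $s=\log(1+\nu^{-2})$, an eigenvalue $\mu\in[0,1]$ of $W$ contributes $\log(1-\mu+\mu\exp s)/s$, and the numerator is convex in $s$ and vanishes at $s=0$.

For $i<i_*$, put $\nu_i=\zeta_i^+$ in Option~I and $\nu_i=\theta^\ell$ in Option~II. Since $1\le\bar m_i\le\ell$, in both options $\nu_i$ is nondecreasing in $i$, $\nu_i\le\zeta_i^+$, and
\begin{equation}\label{ratio}
\zeta_i^-/\zeta_i^+=\nu_i^{-1/\Gamma}\ge1/\theta\qquad\mbox{if }\bar m_i\ge2.
\end{equation}

\emph{Decrease during a stage.} We claim that, for $1\le i<i_*$,
\begin{equation}\label{drop}
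\Phi(W_{i-1},\nu_i)-\Phi(W_i,\nu_i)\ge\frac{d_i}{2\Gamma}.
\end{equation}
We may assume that $d=d_i>0$. Write $p=p_{a_i}$ and $w=w_{a_i}$. Let $U$ be the $d\times n$ matrix whose rows are the $i$th rows of $B^p,B^{p-1},\dots,B^{p-d+1}$. It is well defined by (\ref{before}), and $\|U\|^2\le2$. The matrix $Z=U(w,Bw,\dots,B^{d-1}w)$ has entries $Z_{jl}=(B^{p-j+l}w)_i$. Its diagonal entries have modulus $\psi_{a_i}$. Its off-diagonal part has absolute row and column sums, and hence norm, at most $3\omega\psi_{a_i}$. So the singular values of $Z$ are at least $\psi_{a_i}/2$, and $U$ has rank $d$. By (\ref{before}) and (\ref{gram}),
\[
U(W_{i-1}+\nu_i^2I)U^T\succeq UW(w)U^T\succeq\tfrac12ZZ^T\succeq\tfrac1{32}(\zeta_i^-)^2I.
\]
On the other hand, $W_i\preceq W(w_{t_i})$. Every diagonal entry of $UW(w_{t_i})U^T$ is at most $\frac12\sum_j(B^jw_{t_i})_i^2\le\psi_{t_i}^2$, because this sequence is peaked. Bounding the matrix by its trace and using (\ref{after}),
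\[
U(W_i+\nu_i^2I)U^T\preceq38n\rho^{-4N}(\zeta_i^+)^2I.
\]
Thus, on the $d$-dimensional range of $U^T$, the quotient of the quadratic forms of $W_{i-1}+\nu_i^2I$ and $W_i+\nu_i^2I$ is at least
\[
\frac{\rho^{4N}}{1216\,n}\Bigl(\frac{\zeta_i^-}{\zeta_i^+}\Bigr)^2\ge2\nu_i^{-1/\Gamma}\ge(1+\nu_i^{-2})^{1/(2\Gamma)}.
\]
Here we used (\ref{ratio}) and $\theta\le\beta^{4N+2}\le\rho^{4N}/(2432n)$. The quotient is at least $1$ everywhere. By the Courant--Fischer Theorem for this pair of forms, the quotient of the two determinants is at least $(1+\nu_i^{-2})^{d/(2\Gamma)}$. This proves (\ref{drop}).

Since $\Phi(W_i,\nu_{i+1})\le\Phi(W_i,\nu_i)$, adding the inequalities (\ref{drop}) gives $\sum_{i<i_*}d_i\le2\Gamma n$. By (\ref{total}), $T_R\le(5+8\Gamma)n=N$.
\end{pro}

We can now bound the residual of the returned vector.

\begin{teo}\label{linear}
Let Assumption~\ref{oracle} hold, and let $A$ be nonsingular with $\lambda\|A^{-1}\|\le1/2$. Then Algorithm~4.1 returns $y$ such that $\|b-Ay\|\le3\lambda\|A^{-1}\|$.
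\end{teo}

\begin{pro}
By Lemma~\ref{count}, Step~6 is reached. At that moment $Q=P_1\cdots P_{R-1}$ has degree at most $2N$, $|Q|_1\le1$, and $Q(A)b=r_R$. No coordinate exceeded its threshold in round $R$, so $\|r_R\|\le\sqrt n\,\theta+2\delta\le2n\theta$. By (\ref{pi}) and (\ref{dominant}), $|Q|_1\ge|Q|_\rho\ge\rho^{2N}/3\ge\lambda^{2N}/3$. The choice of $e$ then gives
\[
|Q_{[e]}|\lambda^e\ge\frac{\lambda^{2N}|Q|_1}{2N+1}\ge\frac{\lambda^{4N}}{9N},\qquad
\frac{|Q_{[j]}|}{|Q_{[e]}|}\le\lambda^{e-j}.
\]
By Lemma~\ref{errors}, there is a vector $u$ with $\|u\|\le2\delta/|Q_{[e]}|$ such that
\[
b-Ay=\frac{A^{-e}r_R}{Q_{[e]}}+u-\sum_{j<e}\frac{Q_{[j]}}{Q_{[e]}}A^{j-e}b.
\]
Since $\|A^{-1}\|\le1/\lambda$, the first two terms together have norm at most
\[
\frac{2n\theta+2\delta}{|Q_{[e]}|\lambda^e}\le27nN\lambda^2\le\lambda\le\lambda\|A^{-1}\|.
\]
The last sum has norm at most $\sum_{l\ge1}(\lambda\|A^{-1}\|)^l\le2\lambda\|A^{-1}\|$.
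\end{pro}

\section{Implementation} \label{implementation}

\subsection{The accelerated step}

Step~3 of Algorithm~2.1 is carried out as follows. The number $\kappa_k$ stands in for the unknown constants of the problem.

\medskip\noindent
\textbf{Algorithm 5.1.} Let $x^k$ and $x^{k+1}_{\trial}$ be given.
\begin{description}
\item[Step 1.] Put $\kappa_k=2^{2^k}$, $\xi_k=\min\{1/4,\|F(x^k)\|/\kappa_k\}$, and $\lambda=\beta\xi_k/(3\kappa_k^2)$. Define $\delta$ by (\ref{thresholds}).
\item[Step 2.] Obtain $y$ from Algorithm~4.1 with
\[
b=-\frac{F(x^k)}{\|F(x^k)\|},\qquad\cA(u)=\frac{\beta}{\kappa_k}\,\frac{F(x^k+\delta u)-F(x^k)}{\delta}.
\]
Put $s^k=(\beta/\kappa_k)\|F(x^k)\|\,y$.
\item[Step 3.] Find the first $t$ among $1,\frac12,\dots,2^{-k}$ such that
\begin{equation}\label{damping}
\|F(x^k+ts^k)\|\le(1-t/2)\|F(x^k)\|,
\end{equation}
and put $x^{k+1}_{\acc}=x^k+ts^k$. If there is none, put $x^{k+1}_{\acc}=x^{k+1}_{\trial}$.
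\item[Step 4.] Let $x^{k+1}$ be whichever of $x^{k+1}_{\trial}$ and $x^{k+1}_{\acc}$ has the smaller residual norm.
\end{description}

We call the resulting method Algorithm~2.1--5.1. Section~\ref{global} applies to it. As in a multipoint secant method, $s^k$ is a combination of increments $\delta u_j$ whose weights come from residual differences. It may equally be seen as a Jacobian-free inexact Newton step~\cite{des,bs}. If $v^k=F(x^k)$, every point at which $F$ is evaluated lies in $x^0$ plus the span of the residuals computed before.

\subsection{Work and storage}

\begin{lem}\label{cost}
For every $F$, the direction $s^k$ can be computed with at most $5N$ evaluations of $F$, $O(N^2)$ further operations, and storage for $O(N)$ numbers. In Option~I these bounds are $105n$, $O(n^2)$, and $O(n)$.
\end{lem}

\begin{pro}
We refer to the steps of Algorithm~4.1. The vectors $u_j$ are not stored. They are generated one at a time at Step~3, and again at Step~4, where the sum is accumulated. So a round costs at most $4D$ evaluations, and the lengths of the executed rounds add up to at most $N$. At Step~6, $Q$ is divisible by $z^{T_{R-1}}$ and has degree at most $2T_{R-1}$, so at most $N$ more evaluations are needed.

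To solve (\ref{hankel}), apply the extended Euclidean algorithm to $z^{2D}$ and $h(z)=\sum_{j<2D}h_jz^{2D-1-j}$. Stop at the first remainder of degree less than $D$, which may be $h$ itself. This remainder is congruent to $qh$ modulo $z^{2D}$, where $q\ne0$ and $\deg q$ is $2D$ minus the degree of the preceding remainder \cite[Ch.~3]{gg}. Thus $\deg q\le D$, and the coefficients of $z^D,\dots,z^{2D-1}$ in $qh$ vanish. These are the equations (\ref{hankel}). The cost is $O(D^2)$, and only the last two remainders and cofactors are kept.

The vector operations and the update of $Q$ cost $O(ND)$ per round. In Option~I, the numbers $\zeta(i,1)$ and $\zeta(1,\ell)$ are obtained from $\theta$ by $n\ell$ squarings, and $\zeta(i,m+1)=\zeta(i,m)^2$. In Option~II, $\zeta(i,m+1)=\theta\zeta(i,m)$. Besides a fixed number of vectors, we store $h$, $q$, $Q$, and four numbers per coordinate.
\end{pro}

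\subsection{Size of the increments} \label{increments}

The increment satisfies
\[
\log(1/\delta)=O\bigl(E(1,\ell)\,N\,[\,nN\log N+\log(\kappa_k/\xi_k)\,]\bigr).
\]
In Option~I, $E(1,\ell)=2^{n\ell}$. In Option~II, $E(1,\ell)=\ell$, so $\log(1/\delta)$ depends polynomially on $n$, at the price of $N=O(n\log n)$. In both cases $\delta$ is far below machine precision, and we make no claim about behavior in floating-point arithmetic.

\section{Rate of convergence and complexity} \label{rate}

By Theorem~\ref{linear}, $s^k$ is an inexact Newton direction as soon as $\kappa_k$ is large enough. From there, the arguments follow the usual analysis of damped inexact Newton methods~\cite{des,bs}.

\begin{lem}\label{newton}
Let $J$ be $L$-Lipschitz on the closed ball with center $x^k$ and radius $\varrho\in(0,\infty]$. Assume that $\|J(x^k)^{-1}\|\le\mu$ and $\kappa_k\ge\max\{L,\mu,\|J(x^k)\|,1/\varrho\}$. Then $\|s^k\|\le\frac54\mu\|F(x^k)\|$ and, for all $t\in(0,1]$ with $t\|s^k\|\le\varrho$,
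\begin{equation}\label{model}
\|F(x^k+ts^k)\|\le\bigl(1-t+t\xi_k+t^2L\mu^2\|F(x^k)\|\bigr)\|F(x^k)\|.
\end{equation}
In particular, such a $t$ satisfies (\ref{damping}) if $tL\mu^2\|F(x^k)\|\le1/4$.
\end{lem}

\begin{pro}
Let $A=\beta J(x^k)/\kappa_k$, so that $\|A\|\le\beta$. Since $\delta\le1/\kappa_k\le\varrho$, for $\|u\|\le1$ we have $\|\cA(u)-Au\|\le\beta L\delta/(2\kappa_k)\le\delta$. Also, $\lambda\|A^{-1}\|\le\lambda\kappa_k^2/\beta=\xi_k/3$. By Theorem~\ref{linear},
\[
\|F(x^k)+J(x^k)s^k\|=\|F(x^k)\|\,\|Ay-b\|\le\xi_k\|F(x^k)\|.
\]
As $\xi_k\le1/4$, this gives the bound on $\|s^k\|$. The linearization error at $x^k+ts^k$ is at most $\frac L2t^2\|s^k\|^2$, and (\ref{model}) follows.
\end{pro}

The main theorem comes next. It imposes no condition on the directions, on the step sizes, or on the linear independence of the increments.

\begin{teo}\label{main}
Let $\{x^k\}$ be generated by Algorithm~2.1--5.1, with any admissible $\sigma_k$ and $v^k$. Suppose that Assumption~\ref{standing} holds and $J$ is locally Lipschitz. If $x_*$ is a limit point and $J(x_*)$ is nonsingular, then $F(x_*)=0$ and $\{x^k\}$ converges $Q$-quadratically to $x_*$. In particular, if $J$ is nonsingular on $\Omega$, the sequence converges $Q$-quadratically to a solution.
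\end{teo}

\begin{pro}
Choose $\varrho,L,\mu,c>0$ such that, on the closed ball with center $x_*$ and radius $2\varrho$, $J$ is $L$-Lipschitz, $\|J^{-1}\|\le\mu$, and
\begin{equation}\label{bilip}
c^{-1}\|x-x_*\|\le\|F(x)-F(x_*)\|\le c\|x-x_*\|.
\end{equation}
The set $\cK=\{k\mid\|x^k-x_*\|\le\varrho\}$ is infinite, and Lemma~\ref{newton} applies to all large $k\in\cK$. Since the residuals are bounded, there is $\bar t\in(0,1]$ such that, for these $k$, every $t\in(0,\bar t\,]$ satisfies (\ref{damping}). Hence, for large $k\in\cK$, a value $t\ge\bar t/2$ is accepted and
\[
\|F(x^{k+1})\|\le(1-\bar t/4)\|F(x^k)\|.
\]
By Lemma~\ref{values}, $\|F(x^k)\|$ converges. Its limit must therefore be zero, and $F(x_*)=0$.

It follows that $t=1$ is accepted for large $k\in\cK$. By (\ref{model}) and $\xi_k\le\|F(x^k)\|$,
\[
\|F(x^{k+1})\|\le(1+L\mu^2)\|F(x^k)\|^2.
\]
Moreover, $\|x^{k+1}-x^k\|\le\max\{\sigma_{\max},2\mu\}\|F(x^k)\|\le\varrho$ for large $k\in\cK$. So (\ref{bilip}) applies to $x^{k+1}$ and gives
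\[
\|x^{k+1}-x_*\|\le c\|F(x^{k+1})\|\le c^3(1+L\mu^2)\|x^k-x_*\|^2.
\]
The middle term tends to zero. Thus $k+1\in\cK$ whenever $k\in\cK$ is large, and both convergence and its rate follow.
\end{pro}

The last theorem is a nonasymptotic version. The norm of the Jacobian enters its iteration bound only through a double logarithm.

\begin{teo}\label{complexity}
Assume that $J$ is $L$-Lipschitz on $\R^n$, and that $\|J(x)^{-1}\|\le\mu$ and $\|J(x)\|\le K$ on $\Omega$. Let $\Delta=(\|F(x^0)\|^2+2\eta)^{1/2}$, and let $K\ge\max\{4,L,\mu,\Delta\}$. For $\varepsilon\in(0,1)$ and any admissible $\sigma_k$ and $v^k$, Algorithm~2.1--5.1 reaches $\|F(x^k)\|\le\varepsilon$ for some
\begin{equation}\label{iterations}
k\le17L\mu^2\Delta+2\log_2\log_2(K/\varepsilon)+22.
\end{equation}
If, in addition, $v^k=F(x^k)$ and $\eta_k\ge1/(K(k+1)^2)$ for all $k$, then each iteration uses at most $5N+O(\log K)$ evaluations of $F$. The hidden constant depends only on $\sigma_{\max}$ and $\tau_{\max}$.
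\end{teo}

\begin{pro}
Put $H=1+L\mu^2\Delta$ and $\phi_k=H\|F(x^k)\|/\Delta$. Since $x^k\in\Omega$, we have $\phi_k\le H$. Let $k_0=\lceil\max\{\log_2\log_2K,\log_2(4H)\}\rceil$. For $k\ge k_0$ we have $\kappa_k\ge K$, so Lemma~\ref{newton} applies with $\varrho=\infty$, and $\xi_k\le\|F(x^k)\|/\Delta$. Every $t\le\min\{1,1/(4\phi_k)\}$ then satisfies (\ref{damping}). In particular $2^{-k}$ does, so the search succeeds.

If $\phi_k>1/4$, the accepted $t$ is at least $1/(8\phi_k)$, and $\phi_{k+1}\le\phi_k-1/16$. If $\phi_k\le1/4$, then $t=1$ is accepted, and (\ref{model}) gives $\phi_{k+1}\le\phi_k^2$. With $k_1=k_0+\lceil16H\rceil$ we conclude that, unless a solution has been found earlier,
\begin{equation}\label{decay}
\|F(x^{k_1+j})\|\le\Delta\phi_{k_1+j}\le K2^{-2^j},\qquad j\ge0.
\end{equation}
Since $k_0\le\log_2\log_2K+H+3$, taking $j=\lceil\log_2\log_2(K/\varepsilon)\rceil$ proves (\ref{iterations}).

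By Lemma~\ref{cost}, it remains to count the evaluations in the two searches. Test (\ref{damping}) is made at most $k_0+1=O(\log K)$ times per iteration, because $H\le1+K^4$. For $\alpha\le1$ and $\|d\|\le\sigma_{\max}\|F(x^k)\|$, we have $\|F(x^k+\alpha d)\|\le(1+c_1\alpha K^2)\|F(x^k)\|$. Hence
\[
f(x^k+\alpha d)+\gamma\alpha^2f(x^k)\le f(x^k)+c_2\alpha K^4f(x^k),
\]
where $c_1$ and $c_2$ depend only on $\sigma_{\max}$. So (\ref{armijo}) holds once $c_2\alpha K^5(k+1)^2f(x^k)\le1$. By $\|F(x^k)\|\le K$, $k_1=O(K^4)$, and (\ref{decay}), we have $(k+1)\|F(x^k)\|=O(K^5)$ for all $k$. Therefore $O(\log K)$ reductions of $\alpha$ suffice.
\end{pro}

\noindent
\textbf{Remark 1.} For large $n$, Derezi\'nski, Epperly, and Meyer \cite[Thm.~1.2]{dem} proved the following. Any randomized algorithm that accesses $A$ only through products $Au$ needs at least $\lceil n/2\rceil$ of them to attain $\|Ax-b\|\le\|b\|/2$ with probability $2/3$, even if $A$ is orthogonal. For $F(x)=Ax-b$, an evaluation amounts to one product. So the factor $n$ obtained with Option~I is unavoidable. Bound (\ref{iterations}) has the order of the bounds for modified Gauss--Newton methods with exact Jacobians~\cite{nes,yg}, apart from the presence of $K$ in the double logarithm. We do not claim that the product of the two factors is optimal.

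\medskip\noindent
\textbf{Remark 2.} Further candidates may compete at Step~4 of Algorithm~5.1, provided that their distance to $x^k$ is at most a fixed multiple of $\|F(x^k)\|$. The proofs of Theorem~\ref{main} and of (\ref{iterations}) are unaffected. The limited-memory secant point of~\cite{bm} can thus be retained with this safeguard. We prove no rate for that acceleration when it is used alone.

\section{Conclusions} \label{conclusions}

The global convergence theorem of~\cite{bm} holds without its hypothesis on the step sizes. At nonsingular limit points, a suitable acceleration also makes the angle condition and the random directions unnecessary. The resulting method is deterministic, uses only residuals and linear storage, and converges quadratically. Its accelerated direction costs a constant multiple of the evaluations of a finite-difference Newton step.

The constants have not been optimized, and the method is not meant for floating-point use in its present form. One open question is whether the $O(n)$ evaluations of Option~I can be combined with the polynomial bound on $\log(1/\delta)$ of Option~II. Another is whether the rule of returning to a coordinate with a budget equal to the elapsed time can serve as a remedy for breakdown in practical short recurrences.

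\end{document}
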